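# The Worst-case Number of Levels in Monotone Multivariate Tie-breaker Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone tie-breaker design gives each subject a treatment probability that is nondecreasing in a running variable. We ask how many distinct probabilities, or levels, are needed in the worst case over covariate distributions. The criterion is D-optimality for separate linear regressions on $d\ge2$ covariates in the treatment and control groups. The only constraint besides monotonicity is that an expected fraction $\mu\in(0,1)$ be treated. Morrison and Owen gave the bound $\binom{d+2}{2}+2$ and reported seeing far fewer levels. We show that for every $\mu\ne1/2$ the exact answer is $\binom{d+2}{2}+1$. For $0<\varepsilon\le1$ and $e^{-d/\varepsilon}\le\mu\le1/3$, the number needed to guarantee efficiency $e^{-\varepsilon}$ relative to the best monotone design is, up to absolute constants,
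$$\min\Bigl\{\frac{\log(1/\mu)}{\sqrt\varepsilon},\ \Bigl(\frac{d\log^2(1/\mu)}{\varepsilon}\Bigr)^{1/3},\ d^2\Bigr\}.$$
If $k\to\infty$, $d/k\to\infty$ and $k^{-1}\log(1/\mu)\to h\in(0,\infty)$, then the worst-case efficiency of the best $k$-level design tends to $\{(h/2)/\sinh(h/2)\}^{1/2}$. All three lower bounds hold for covariates with a density and a linear running variable.

## 1 Introduction

An agency with a limited number of scholarships may want to favor its strongest applicants while also learning what the scholarships accomplish. It can do both by making the chance of an award increase with an applicant's score. The simplest such rule has three tiers, with a lottery in the middle one. Rules with few tiers are easy to announce and to audit, and they produce large groups of subjects who share one treatment probability. We would like to know what this simplicity can cost.

With a single covariate it costs nothing (Li and Owen, 2023). For $d$ covariates, Morrison and Owen (2024) compute D-optimal treatment probabilities under budget and monotonicity constraints. Their Theorem 5 bounds the number of levels by $\binom{d+2}{2}+2$. They remark that the bound is not tight, and that they usually found at most five or six levels in up to ten dimensions. This suggests two possible improvements. There might be a much smaller bound for exact optimality, or a handful of levels might always come close to optimal.

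We determine how far each improvement can go. The bound can be lowered by one and no further, so that ten covariates can require 67 levels. Approximate optimality can be much cheaper, and we find the order of its cost jointly in the dimension, the budget and the accuracy.

Section 2 defines the design problem. Section 3 gives the exact worst-case number of levels for $d\ge2$. It also shows that, under a general ordering of subjects, the earlier bound holds for some optimal design but can fail for others. Section 4 gives matching upper and lower bounds for approximate optimality when at most a third of the subjects are treated and the budget is not extremely small. Section 5 finds the exact worst-case efficiency in a limit with scarce treatment and many covariates. Section 6 describes what remains open.

### 1.1 Levels in tie-breaker designs

Tie-breaker designs go back to Campbell (1969). Owen and Varian (2020) show that a sliding scale has no advantage over the levels $0$, $1/2$ and $1$ in a two-line model with a symmetric running variable and half of the subjects treated. Li and Owen (2023) allow any budget, short-term gain and scalar running variable. They find an optimal monotone design with two levels, plus a third for subjects exactly at the threshold.

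The multivariate bound of Morrison and Owen (2024) is the closest earlier result. Morrison et al. (2025) take up related constraints for encouragement designs. We know of no earlier lower bound that grows with $d$, and no earlier worst-case analysis of the efficiency of $k$-level multivariate designs.

### 1.2 Sparse designs and rounding

Carathéodory's theorem is the standard source of support bounds in optimal design (Pukelsheim, 1993), including constrained design (Cook and Fedorov, 1995). Our Theorem 1(a) is an argument of that kind. For general D-optimal design, greedy algorithms give support sizes of order $d/\varepsilon$, apart from a term depending only on $d$ (Todd, 2016). Monotone designs can be far sparser because the threshold rules from which they are built are nested.

Our upper bounds use three familiar ideas. Error of order $k^{-2}$ from $k$ levels is standard in scalar quantization (Gray and Neuhoff, 1998). Approximating a mixture by sampling separately within small cells is the method of Makovoz (1996). Rounding to a shifted geometric grid comes from inventory theory (Roundy, 1985; Teo and Bertsimas, 2001). At $h=\log2$, the square of our limiting efficiency is Roundy's constant $\sqrt2\log2\approx0.98$.

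## 2 Setup

Let $x\in\mathbb R^d$ have distribution $P$, and put
$$\tilde x=(1,x^\top)^\top,\qquad D=d+1,\qquad m=\binom{d+2}{2}.$$
Thus $m$ is the dimension of the space of symmetric $D\times D$ matrices. We assume that $S=\mathbb E[\tilde x\tilde x^\top]$ is finite and nonsingular. Fixed covariates correspond to an empirical distribution $P$. We write $e_0$ for the coordinate vector of the intercept.

With treatment $Z\in\{-1,1\}$, the response has mean $\tilde x^\top\beta+Z\tilde x^\top\gamma$ and constant variance. The running variable is a measurable function $r=r(x)$. It is *linear* if $r=\eta^\top x$ with $\eta\ne0$. A *design* specifies $\mathbb P(Z=1\mid x)=p=f(r)$ for a nondecreasing $f:\mathbb R\to[0,1]$. It is *feasible* if $\mathbb E[p]=\mu$, where $0<\mu<1$. It has *at most $k$ levels* if $f$ can be chosen to take at most $k$ values. We identify designs that agree almost surely.

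Write $M(p)=\mathbb E[p\,\tilde x\tilde x^\top]$. The expected information matrix has diagonal blocks $S$ and off-diagonal blocks $2M(p)-S$. Its log determinant equals $D\log4$ plus
$$\Phi(p)=\log\det M(p)+\log\det M(1-p).$$
Maximizing $\Phi$ is the prospective D-optimality of Morrison and Owen (2024). By Helly's selection theorem, the maximum over feasible designs is attained, with or without a limit on the levels. Let $p^*$ be an optimal design with no such limit, and set
$$\operatorname{loss}(p)=\frac{\Phi(p^*)-\Phi(p)}{2D}.$$
The D-efficiency of $p$ is $e^{-\operatorname{loss}(p)}$.

**Definition 1.** Let $L(d,\mu,k)$ be the supremum, over $P$ and $r$, of the smallest loss of a feasible design with at most $k$ levels. Let $K(d,\mu,\varepsilon)$ be the smallest $k$ with $L(d,\mu,k)\le\varepsilon$.

Replacing $r$ by $-r$ and $p$ by $1-p$ exchanges $\mu$ and $1-\mu$. At $\mu=1/2$ the constant design is optimal.

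We use three elementary facts. First, every design is a mixture of threshold designs:
$$p=\int_0^1 1\{p>u\}\,du. \tag{1}$$
Second, for feasible $p$ and $p^\circ$ with $\Phi(p^\circ)$ finite, and any constant $\nu$, strict concavity of $\log\det$ gives
$$\Phi(p)\le\Phi(p^\circ)+\mathbb E[g\,(p-p^\circ)],\qquad g(x)=\tilde x^\top\{M(p^\circ)^{-1}-M(1-p^\circ)^{-1}\}\tilde x-\nu. \tag{2}$$
Equality requires $M(p)=M(p^\circ)$. Third, let $M_n$ be the version of $M$ for $n$ IID draws from $P$. The Glivenko–Cantelli theorem and (1) give
$$\sup_p\|M_n(p)-M(p)\|\to0\quad\text{almost surely}. \tag{3}$$

A vanishing error in the budget can be repaired by mixing with the constant $0$ or $1$, which adds no levels. Hence the smallest $k$-level loss in a sample converges to that for $P$. Our lower bounds for densities therefore also apply to large samples.

## 3 Exactly Optimal Designs

We begin with the upper bound, whose proof is short.

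**Theorem 1.**

(a) *For every $P$, $r$ and $\mu$, some optimal design has at most $m+1$ levels.*

(b) *Let $P$ be the empirical distribution of $n>d$ IID draws from a density, and let $r$ be linear. With probability one the optimal design is unique.*

*Proof.* (a) Put $V(u)=M(1\{p^*>u\})$. The mean of a random vector lies in the convex hull of its range. By (1), we can therefore write $M(p^*)$ as a finite sum $\sum_iw_iV(u_i)$ with $w_i>0$ and $\sum_iw_i\le1$.

If there are more than $m$ terms, take a nontrivial relation $\sum_ic_iV(u_i)=0$, with its sign chosen so that $\sum_ic_i\ge0$. Subtract increasing multiples of $c$ from $w$ until a weight vanishes. This preserves the matrix and does not increase the total weight. Repeat until at most $m$ terms remain. The design $\sum_iw_i1\{p^*>u_i\}$ then has at most $m+1$ levels and matrix $M(p^*)$. It is feasible because the intercept entry of that matrix is $\mu$.

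(b) With probability one, the sums of $\tilde x_i\tilde x_i^\top$ over any $m$ or fewer disjoint nonempty sets of subjects are linearly independent. Indeed, for each family of sets the Gram determinant is a polynomial in the data. It is a nonzero polynomial, as we see by placing each set at one point and choosing those points to have independent outer products. Since threshold designs are nested, any $m+1$ or fewer distinct ones have affinely independent matrices.

Suppose there are two optimal designs. They have the same matrix by strict concavity. The threshold designs used by their midpoint $p$ therefore have affinely dependent matrices, and so number at least $m+2$. It follows that $M(p)$ is interior to the set of matrices of all designs. The Lagrange condition for the budget is then
$$M(p)^{-1}-M(1-p)^{-1}=\nu e_0e_0^\top.$$
Multiply by $M(p)$ on the left and $M(1-p)e_0$ on the right. This shows that $M(1-p)e_0$ is a multiple of $M(p)e_0$, so the two groups have equal covariate means. Hence $\operatorname{Cov}(p,r)=0$, and monotonicity makes $p$ constant. A constant uses only two threshold designs, which is a contradiction. ∎

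The next result shows that $m+1$ is attained and that the intermediate probabilities can be anything at all. Its proof, like those of the remaining theorems, is in Appendix A.

**Theorem 2.** *Let $d\ge2$, $\mu\ne1/2$ and $0=\pi_0<\pi_1<\dots<\pi_m=1$. Let $r$ be the first covariate. There is a bounded, compactly supported density for which the optimal design is unique and has exactly the levels $\pi_0,\dots,\pi_m$. Consequently*
$$K(d,\mu,0)=\binom{d+2}{2}+1.$$
*Under IID sampling from this density, with probability one the sample's optimal design has exactly $m+1$ levels for all large $n$, and they converge to $\pi_0,\dots,\pi_m$.*

This distribution is absolutely continuous with respect to any distribution with an everywhere positive density. So even for Gaussian covariates, $m+1$ levels occur with positive probability for all large $n$.

The linearity assumption in Theorem 1(b) matters. Theorem 5 of Morrison and Owen (2024) is stated for any fixed ordering of the subjects and is asserted for every solution. In that generality it needs a correction.

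**Theorem 3.** *Let $d\ge1$ and $0<\mu<1$, and let $n$ be sufficiently large. Draw $x_1,\dots,x_n$ IID from an everywhere positive density, and impose $p_1\le\dots\le p_n$ together with the budget. With positive probability, some optimal design has $n$ distinct levels.*

The reason is that the gradient of $\Phi$ can be a multiple of $e_0e_0^\top$. The stationarity equations then hold at every subject at once, which defeats the parameter count in the earlier proof. Theorem 1 recovers their conclusion for some solution under any ordering, and for every solution under a linear one.

## 4 Efficiency with Few Levels

Theorem 2 does not say whether the many levels are worth having. Our main result measures their value.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $d\ge2$, $0<\varepsilon\le1$ and $e^{-d/\varepsilon}\le\mu\le1/3$. Put $s=\log(1/\mu)$ and*
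$$T=\min\Bigl\{\frac{s}{\sqrt\varepsilon},\ \Bigl(\frac{s^2d}{\varepsilon}\Bigr)^{1/3},\ d^2\Bigr\}.$$
*Then $cT\le K(d,\mu,\varepsilon)\le CT$. The lower bound holds even if $P$ must have a density and $r$ must be the first covariate.*

Within this range there are three regimes.

| Permitted loss | Order of the number of levels |
|---|---|
| $\varepsilon\ge s^2/d^2$ | $s\,\varepsilon^{-1/2}$ |
| $s^2/d^5\le\varepsilon\le s^2/d^2$ | $(s^2d/\varepsilon)^{1/3}$ |
| $\varepsilon\le s^2/d^5$ | $d^2$ |

In the first regime the dimension plays no role. At a fixed budget and accuracy, a bounded number of levels serves every covariate distribution in every dimension.

The change of exponent has a simple explanation. With $k<d$ levels, the rounding errors in different tiers can affect orthogonal directions of the regression. The worst-case loss at a fixed budget is then of order $k^{-2}$. With $k>d$, the tiers must share directions. A careful choice of thresholds makes their errors partly cancel, reducing the loss to order $d/k^3$.

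To show that no further cancellation can be guaranteed, we attach bands of the running variable to the edges of a graph on the covariates. Each band's error then appears in its own off-diagonal entries of the information matrix. There is room for order $d^2$ edges, which accounts for the last regime.

## 5 Scarce Treatments

When treatment is scarce and covariates are plentiful, we can also find the constant. Define
$$\kappa(h)=\log\frac{\sinh(h/2)}{h/2},\qquad\kappa(0)=0.$$
This is the cumulant generating function of the uniform distribution on $[-1/2,1/2]$. It is nonnegative, increasing, convex and unbounded on $[0,\infty)$.

**Theorem 5.** *Suppose that $k\to\infty$, $d/k\to\infty$ and $k^{-1}\log(1/\mu)\to h\in(0,\infty)$. Then $L(d,\mu,k)\to\kappa(h)/2$. Equivalently, the worst-case efficiency of the best $k$-level design tends to*
$$\sqrt{\frac{h/2}{\sinh(h/2)}}.$$
*The limit is the same if $P$ must have a density and $r$ must be the first covariate.*

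Here the designer has one level for each factor of $e^h$ between $\mu$ and $1$.

| One level per factor of | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| Limiting worst-case efficiency | 0.990 | 0.961 | 0.899 | 0.682 |

The guarantee comes from rounding the small optimal probabilities to a geometric grid. In the matching example, each covariate other than $r$ varies mainly within one band of the running variable, and the bands become geometrically rarer as $r$ increases. No choice of levels and thresholds has a better limit on that example.

## 6 Discussion

The bound of Morrison and Owen is within one of the truth for $d\ge2$ and $\mu\ne1/2$. Even so, at a fixed budget a number of levels independent of $d$ achieves any fixed efficiency below one.

These are worst-case statements, and they do not conflict with the small counts seen in applications. Our examples are built for the purpose. In particular, they use rare extreme values of $r$ so that the slope in $r$ has little influence on the choice of design. Narrower classes of distributions may admit better efficiency guarantees.

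We have not optimized the constants in Theorem 4, and the figures in Section 5 are limits in which $\mu$ is exponentially small in $k$. We also have not determined how the answers depend on an active constraint on short-term gain. Any bound covering all gain constraints must cover inactive ones, so our lower bounds apply to it.

## References

Campbell, D. T. (1969). Reforms as experiments. *American Psychologist* 24, 409–429.

Cook, D. and Fedorov, V. (1995). Constrained optimization of experimental design. *Statistics* 26.

Gray, R. M. and Neuhoff, D. L. (1998). Quantization. *IEEE Transactions on Information Theory* 44, 2325–2383.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. Springer.

Li, H. H. and Owen, A. B. (2023). A general characterization of optimal tie-breaker designs. *Annals of Statistics* 51, 1030–1057.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory* 85, 98–109.

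Morrison, T., Nguyen, M., Chen, J., Baiocchi, M. and Owen, A. B. (2025). Constrained design of a binary instrument in a partially linear model. arXiv:2406.05592.

Morrison, T. P. and Owen, A. B. (2024). Multivariate tie-breaker designs. *Electronic Journal of Statistics* 18(2). Theorem numbers and statements refer to the October 2024 version of arXiv:2202.10030.

Owen, A. B. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics* 14, 4004–4027.

Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science* 31, 1416–1430.

Teo, C.-P. and Bertsimas, D. (2001). Multistage lot sizing problems via randomized rounding. *Operations Research* 49, 599–608.

Todd, M. J. (2016). *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM.

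## Appendix A. Proofs

When $r$ is the first covariate, we write $x=(r,y)$ with $y\in\mathbb R^q$ and $q=d-1$. The *moment matrix* of a measure $Q$ is $\int\tilde x\tilde x^\top dQ$.

### Proof of Theorem 2

By symmetry we may take $\mu<1/2$. We first build a distribution whose optimal design is a single threshold in a gap of the support. We then insert $m-1$ small groups into the gap without changing the gradient of $\Phi$.

*The outer groups.* Put $\mu_+=\mu$ and $\mu_-=1-\mu$. For small $\xi>0$, consider the shells
$$Y_+=\{1+\xi<\|y\|<1+2\xi\},\qquad Y_-=\{1-2\xi<\|y\|<1-\xi\}.$$
Their uniform distributions have mean zero and covariances $v_\pm I$, where $v_\pm\to1/q$ as $\xi\to0$. Fix $\xi<1/2$ so that
$$\lambda=(\mu_+v_+)^{-1}-(\mu_-v_-)^{-1}>0.$$

Define measures $Q_\pm$ of mass $\mu_\pm$ as follows. The variable $\pm r$ has mass $\mu_\pm-\tau^2$ spread uniformly on $[\tau,2\tau]$ and mass $\tau^2$ spread uniformly on $[1/\tau,2/\tau]$. Given $r$, the vector $y$ is uniform on $Y_\pm$. As $\tau\to0$, the moment matrices satisfy
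$$M_\pm\to\operatorname{diag}(\mu_\pm,\ 7/3,\ \mu_\pm v_\pm I).$$
Set
$$g(x)=\tilde x^\top(M_+^{-1}-M_-^{-1})\tilde x-(\mu_+^{-1}-\mu_-^{-1}+\lambda).$$
Then $|g(x)-\lambda(\|y\|^2-1)|\le o(1)\|\tilde x\|^2$ uniformly in $x$. Since $\int\|\tilde x\|^2dQ_\pm$ stays bounded, the integral of $|g|$ over the two distant parts tends to zero. We can therefore fix $\tau$ so that
$$\pm g\ge\lambda\xi/2\ \text{ on }[-2\tau,2\tau]\times Y_\pm,\qquad\int_{|r|\ge1/\tau}|g|\,dQ_\pm<\int_{|r|\le2\tau}|g|\,dQ_\pm. \tag{4}$$

*The inner groups.* Choose disjoint open intervals
$$J_1^+<J_1^-<J_2^+<J_2^-<\dots<J_{m-1}^+<J_{m-1}^-$$
in $(-\tau,\tau)$. Let $R_j=R_j^++R_j^-$, where $R_j^\pm$ is a positive multiple of the uniform distribution on a ball in $J_j^\pm\times Y_\pm$. By (4), the multiples can be chosen so that $\int g\,dR_j=0$.

We choose the balls successively to make the moment matrices $B_j$ of the $R_j$ linearly independent. At step $j$, the matrices $B_1,\dots,B_{j-1}$ and the moment matrix of $R_j^+$ span a space of dimension at most $m-1$. The moment matrices of balls in any nonempty open set span all symmetric matrices, because a nonzero polynomial cannot integrate to zero on every such ball. Thus we can choose $R_j^-$ with moment matrix outside that space, which makes $B_j$ independent of its predecessors.

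*The density.* The map $\phi\mapsto\int\phi\,\tilde x\tilde x^\top dQ_\pm$ is injective on polynomials of degree at most two, since a zero image implies $\int\phi^2dQ_\pm=0$. By dimension it is onto the symmetric matrices. Choose such polynomials $\phi_\pm$ with
$$\int\phi_+\tilde x\tilde x^\top dQ_+=\sum_{j=1}^{m-1}\pi_jB_j,\qquad\int\phi_-\tilde x\tilde x^\top dQ_-=\sum_{j=1}^{m-1}(1-\pi_j)B_j.$$
For small $t>0$, the measures $Q_\pm'=(1-t\phi_\pm)Q_\pm$ are positive, have the same supports as $Q_\pm$, and still satisfy (4). Put
$$P=Q_-'+tR_1+\dots+tR_{m-1}+Q_+'.$$
Let $p^\circ$ take the values $\pi_0,\dots,\pi_m$ on these $m+1$ groups in order. Then $M(p^\circ)=M_+$ and $M(1-p^\circ)=M_-$. The intercept entries show that $P$ is a probability distribution and $p^\circ$ is feasible.

*Optimality and uniqueness.* For $u\in[-\infty,\infty]$, let $G(u)=\mathbb E[g\,1\{r>u\}]$, and put $G_0=\int g\,dQ_+'$. If $u$ separates two consecutive groups, then $G(u)=G_0$. Every other threshold falls into one of three cases.

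- If $R_j$ has mass on both sides of $u$, then $G(u)-G_0=t\int_{r>u}g\,dR_j<0$. This is because $g$ is positive on the lower part of $R_j$, negative on the upper part, and integrates to zero.
- If $Q_+'(r\le u)>0$, then $G(u)-G_0=-\int_{r\le u}g\,dQ_+'<0$ by (4).
- If $Q_-'(r>u)>0$, then $G(u)-G_0=\int_{r>u}g\,dQ_-'<0$ by (4).

By (1), every design has $\mathbb E[gp]\le G_0=\mathbb E[gp^\circ]$. So $p^\circ$ is optimal by (2). Any optimal $p$ must give equality in both steps. It therefore equals $0$ on $Q_-'$, equals $1$ on $Q_+'$, and equals some constant $a_j$ on each $R_j$. It also has $M(p)=M(p^\circ)$, which gives $\sum_j(a_j-\pi_j)B_j=0$. Hence $p=p^\circ$.

*Samples.* By Theorem 1, the sample's optimal design is almost surely unique with at most $m+1$ levels. Write it as $f_n(r)$, where $f_n$ takes only those values. Every subsequence has a further subsequence on which $f_n$ converges pointwise. By (3) the limit is feasible for $P$. Comparison with $p^\circ$, adjusted to meet the sample budget, shows that the limit is optimal. It therefore equals $p^\circ$ almost everywhere under $P$.

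Thus the distance from each $\pi_j$ to the set of levels of $f_n$ tends to zero. There are at most $m+1$ levels, so eventually there are exactly $m+1$, and they converge as stated. ∎

### Proof of Theorem 3

For large $n$, we can choose $0<p_1<\dots<p_n<1$ with mean $\mu$ and with at least $m+2$ values strictly on each side of $1/2$. Put $c_i=p_i-1/2$.

Among the subjects with $c_i>0$, place $m$ so that their matrices $\tilde x_i\tilde x_i^\top$ span the symmetric matrices. Place the others so that, summing over subjects with $c_i>0$,
$$\sum x_i=\sum c_ix_i=0.$$
This is possible because at least two subjects with distinct $c_i$ remain. Apply an invertible linear map to these covariates to get $\sum c_ix_ix_i^\top=I$. This preserves the preceding properties. Do the same among subjects with $c_i<0$, obtaining $-I$. If some $c_i=0$, put $x_i=0$.

With $v=Se_0$, which here equals $e_0$, this configuration satisfies
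$$M(p)=\tfrac12S+(\mu-\tfrac12)vv^\top. \tag{5}$$
The linear map $p\mapsto M(p)$ on $\mathbb R^n$ is onto the symmetric matrices. Hence, for all configurations in a neighborhood of this one, equation (5) has a solution near $p$. That solution is still strictly increasing with entries in $(0,1)$. The neighborhood has positive probability.

The intercept entry of (5) gives feasibility. Direct multiplication gives
$$M(p)^{-1}=2S^{-1}+\Bigl(\frac1\mu-2\Bigr)e_0e_0^\top,\qquad M(1-p)^{-1}=2S^{-1}+\Bigl(\frac1{1-\mu}-2\Bigr)e_0e_0^\top.$$
We can therefore take $g=0$ in (2), so the solution is optimal. ∎

### Proof of the lower bound in Theorem 4

We use two lemmas. For a positive semidefinite $q\times q$ matrix $A$, put
$$\Psi(A)=\operatorname{tr}A-q-\log\det A\in[0,\infty].$$
This is the sum of $\psi(z)=z-1-\log z$ over the eigenvalues of $A$.

Call $a\in[0,1]^N$ a *$k$-step vector* if, after deleting at most $k-1$ indices, the remaining indices split into at most $k$ runs of consecutive integers on each of which $a$ is constant. These vectors form a compact set. The averages of a $k$-level design over $N$ consecutive bands of $r$ form a $k$-step vector, since the design is nonconstant on at most $k-1$ bands.

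**Lemma 1.** *Let $F_1,\dots,F_N$ be nonzero positive semidefinite $q\times q$ matrices with sum $I$, and let $\mu\le\pi_1\le\dots\le\pi_N<1/2$. Then*
$$L(d,\mu,k)\ge\frac1{2D}\inf_{a\ k\text{-step}}\Psi\Bigl(\sum_j\frac{a_j}{\pi_j}F_j\Bigr).$$
*This holds with $P$ restricted to have a density and $r$ the first covariate.*

*Proof.* Put $A_j=F_j/\pi_j$ and $A(a)=\sum_ja_jA_j$. Then $A(\pi)=I$ and $B=A(1-\pi)\succ I$. Define
$$b_j=\operatorname{tr}\{(I-B^{-1})A_j\}>0,\qquad w_j=\frac{\mu b_j}{\sum_i\pi_ib_i}.$$
We have $\sum_jw_j\pi_j=\mu$. Since every $\pi_j\ge\mu$, the remainder $w_0=1-\sum_{j=1}^Nw_j$ is nonnegative.

Suppose that $a\in[0,1]^N$ and $\sum_{j=1}^Nw_ja_j\le\mu$. Then $\sum_jb_j(a_j-\pi_j)\le0$. Using the definition of $\Psi$ for the first determinant and concavity for the second gives
$$\begin{aligned}\log\det A(a)+\log\det A(1-a)-\log\det B&\le\sum_jb_j(a_j-\pi_j)-\Psi(A(a))\\&\le-\Psi(A(a)).\end{aligned} \tag{6}$$

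For small $\tau>0$, define a density as follows. With probability $(1-2\tau^2)w_j$, draw $r$ uniformly from the band $(j\tau,(j+1)\tau)$, for $j=0,\dots,N$. With probability $\tau^2$ each, draw it uniformly from one of the tails $[-2/\tau,-1/\tau]$ and $[1/\tau,2/\tau]$. Given $r$, let $y$ be centered Gaussian, with covariance $\tau I+A_j/w_j$ in band $j\ge1$ and $\tau I$ elsewhere.

Consider a feasible design with averages $a_1,\dots,a_N$ on bands $1,\dots,N$. It has $\sum_jw_ja_j\le\mu+O(\tau^2)$. Uniformly over such designs,
$$\begin{aligned}M(p)&=\operatorname{diag}\{\mu,\ \sigma,\ A(a)\}+O(\tau),\\M(1-p)&=\operatorname{diag}\{1-\mu,\ \tfrac{14}3-\sigma,\ A(1-a)\}+O(\tau),\end{aligned}$$
where $\sigma=\mathbb E[p\,r^21\{|r|\ge1/\tau\}]\in[0,14/3]$. By compactness and (6), the largest value of $e^\Phi$ over feasible $k$-level designs has limit superior, as $\tau\to0$, at most
$$\mu(1-\mu)(7/3)^2\det(B)\exp\Bigl\{-\inf_{a\ k\text{-step}}\Psi(A(a))\Bigr\}.$$

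Now take the design equal to $0$ on the left tail and band $0$, to $\pi_j$ on band $j\ge1$, and to $1$ on the right tail. Its mean is $\mu+\tau^2(1-2\mu)$, so scaling it down by a factor $1-O(\tau^2)$ makes it feasible. For this design, $e^\Phi\to\mu(1-\mu)(7/3)^2\det B$. Comparing the two limits proves the lemma. ∎

**Lemma 2.** *Let $\mu<1/2$ and $s_0=\log\{1/(2\mu)\}$. If $k<q$, then*
$$L(d,\mu,k)\ge\frac1{2D}\Bigl\{(q-k)\,\kappa\Bigl(\frac{q-k}{q}\,\frac{s_0}{k}\Bigr)-q\,\kappa\Bigl(\frac{s_0}q\Bigr)\Bigr\}. \tag{7}$$
*If $8k\le\lfloor q/3\rfloor^2$, then for an absolute constant $c_0>0$,*
$$L(d,\mu,k)\ge c_0\min\{1,s_0^2/k^2\}\min\{1,d/k\}. \tag{8}$$
*Both bounds hold under the restrictions in Lemma 1.*

*Proof of (7).* In Lemma 1, take $N=q$, $F_j=e_je_j^\top$ and $\pi_j=\mu e^{(j-1)\theta}$ with $\theta=s_0/q$. Then $\Psi=\sum_j\psi(a_j/\pi_j)$.

Consider a run of length $n$ on which $a$ is constant. Minimizing over that constant, the run contributes at least $n$ times the log ratio of the arithmetic and geometric means of its values $1/\pi_j$. This equals
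$$n\log\frac{\sinh(n\theta/2)}{n\sinh(\theta/2)}=n\{\kappa(n\theta)-\kappa(\theta)\}.$$
There are $k$ runs, counting empty ones, with total length between $q-k$ and $q$. The function $n\mapsto n\kappa(n\theta)$ is increasing and convex, so Jensen's inequality gives (7).

*Proof of (8).* Put
$$u=\lfloor q/3\rfloor,\qquad N=8k,\qquad\Delta=\lceil N/u\rceil\le u,\qquad\theta=\min\{1,s_0/N\}.$$
Take a simple $\Delta$-regular bipartite graph with parts $\{1,\dots,u\}$ and $\{u+1,\dots,2u\}$. Choose disjoint edge sets $E_1,\dots,E_N$, each of size $t=\lfloor u\Delta/N\rfloor\ge1$. Note that $Nt\ge u\Delta/2$. Define
$$F_j=\frac1{2\Delta}\sum_{\{i,l\}\in E_j}(e_i+e_l)(e_i+e_l)^\top\quad(j\le N),\qquad F_{N+1}=I-\sum_{j\le N}F_j.$$
The last matrix is positive semidefinite because $(y_i+y_l)^2\le2y_i^2+2y_l^2$. It acts as the identity on the $q-2u\ge u$ unused coordinates. Set $\pi_j=\mu e^{(j-1)\theta}$ for $j\le N$, and $\pi_{N+1}=\pi_N$.

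Let $a\in[0,1]^{N+1}$ be a $k$-step vector, and write $z_j=a_j/\pi_j$ and $z=z_{N+1}$. The matrix in Lemma 1 is
$$A=zI+\sum_{j\le N}(z_j-z)F_j.$$
We claim that
$$\Psi(A)\ge\frac{u\theta^2}{4096\,\Delta}. \tag{9}$$
If $z<1/2$, the unused coordinates give $\Psi(A)\ge u\psi(1/2)\ge u/6$, which suffices.

Suppose that $z\ge1/2$. There are at most $2k-2$ indices $j$ with $a_j\ne a_{j+1}$. So $a$ is constant on at least $2k$ of the $4k$ pairs $(1,2),\dots,(N-1,N)$. On such a pair, $z_{j+1}=e^{-\theta}z_j$, and
$$|z_j-z|+|z_{j+1}-z|\ge|z_{j+1}-e^{-\theta}z|+|z_{j+1}-z|\ge(1-e^{-\theta})z\ge\theta/4.$$
Hence $\sum_{j\le N}|z_j-z|\ge N\theta/16$.

Put $\omega=\theta/64$. Let $W$ be symmetric, with $W_{il}=\omega\operatorname{sign}(z_j-z)/\Delta$ for $\{i,l\}\in E_j$ and all other entries zero. It has trace zero, and its absolute row sums show that its operator norm is at most $\omega$. Expand the inequality $\Psi\{(I-W)^{1/2}A(I-W)^{1/2}\}\ge0$, and use $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. This gives
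$$\Psi(A)\ge\operatorname{tr}(WA)+\log\det(I-W)\ge\operatorname{tr}(WA)-\|W\|_F^2.$$
For $\{i,l\}\in E_j$ we have $A_{il}=(z_j-z)/(2\Delta)$. Therefore
$$\Psi(A)\ge\frac{t\omega}{\Delta^2}\sum_{j\le N}|z_j-z|-\frac{2Nt\omega^2}{\Delta^2}\ge\frac{Nt\theta^2}{2048\,\Delta^2},$$
which proves (9). Finally, $u\ge3$ implies $u\ge D/5$, and $1/\Delta\ge\frac12\min\{1,u/N\}$. Lemma 1 now gives (8). ∎

We can now prove the lower bound. Let $1\le k\le cT$, where $c\le1$ is a sufficiently small absolute constant. We must show that $L(d,\mu,k)>\varepsilon$.

Since $\mu\le1/3$, we have $s_0\ge s/3$. Since $s\le d/\varepsilon$, we have $T\le d/\varepsilon$. The inequalities $1\le k\le cd^2$ ensure that (8) applies. For an absolute constant $c_1>0$ that does not depend on $c$, it gives
$$L(d,\mu,k)\ge c_1\min\Bigl\{1,\ \frac{s^2}{k^2},\ \frac dk,\ \frac{s^2d}{k^3}\Bigr\}\ge c_1\min\{1,\varepsilon/c\}.$$
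If $\varepsilon<c_1$, this exceeds $\varepsilon$ once $c<c_1$.

If instead $c_1\le\varepsilon\le1$, then $s\le d/c_1$, $k\le cd/c_1$ and $k\le cs/\sqrt{c_1}$. For small $c$ we have $k\le q/2$, and (7) gives
$$L(d,\mu,k)\ge\frac q{2D}\Bigl\{\frac12\kappa\Bigl(\frac{\sqrt{c_1}}{6c}\Bigr)-\kappa\Bigl(\frac2{c_1}\Bigr)\Bigr\}.$$
Since $q/D\ge1/3$ and $\kappa$ is unbounded, this exceeds $1$ for small $c$. ∎

### Proof of the upper bound in Theorem 4

*Moving away from zero and one.* Let $\mu\le1/2$ and $0<\delta\le1/2$. Put
$$p=(1-\delta)p^*+\delta\mu,\qquad\ell_+=\tilde x^\top M(p)^{-1}\tilde x,\qquad\ell_-=\tilde x^\top M(1-p)^{-1}\tilde x. \tag{10}$$
This design is feasible and takes values in $[\delta\mu,1-\delta\mu]$. Its two matrices dominate $1-\delta$ times those of $p^*$, so its loss is at most $-\log(1-\delta)\le2\delta$.

The derivative of $\Phi$ at $p^*$ toward the constant design $\mu$ is nonpositive. That is,
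$$\mu\operatorname{tr}\{M(p^*)^{-1}S\}+(1-\mu)\operatorname{tr}\{M(1-p^*)^{-1}S\}\le2D.$$
It follows that $\mathbb E[\mu\ell_++(1-\mu)\ell_-]\le4D$. Also $\mathbb E[p\ell_+]=D$. The function $w=(p+\mu)\ell_++\ell_-$ therefore satisfies
$$\mathbb E[w]\le9D. \tag{11}$$

*A grid of probabilities.* Fix $0<\tau\le1$ and an integer $J\ge1$. For each $a\in\{1/2,1/4,\dots\}$ with $a\ge\delta\mu/2$, make two subdivisions, each into as few equal pieces as possible:

- Cut $[a,2a]$ into pieces of length at most $\tau\sqrt{a(a+\mu)}$.
- Cut $[1-2a,1-a]$ into pieces of length at most $\tau\sqrt a$.

Each of the two families covers the range of $p$. Take all of the endpoints as grid points. They include $0$ and $1$. Since $\sum_a\sqrt{a/(a+\mu)}=O(s)$ and $\sum_a\sqrt a=O(1)$, there are $O\{s/\tau+\log(1/\delta)\}$ of them.

Call the open intervals between consecutive grid points *cells*. Add at most $J$ quantiles of the measure $A\mapsto\mathbb E[w1\{p\in A\}]$ to the grid, so that every cell $\mathcal C$ satisfies
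$$\mathbb E[w1\{p\in\mathcal C\}]\le9D/J. \tag{12}$$

Let $\rho(x)$ be the length of the cell containing $p(x)$, with $\rho(x)=0$ when $p(x)$ is a grid point. By construction, $\rho^2\le\tau^2p(p+\mu)$ and $\rho^2\le\tau^2(1-p)$. Thus
$$\rho^2\Bigl(\frac{\ell_+}p+\frac{\ell_-}{1-p}\Bigr)\le\tau^2w,\qquad\rho(\ell_++\ell_-)\le\tau w. \tag{13}$$
Moreover, any $p'$ in the closure of the cell containing $p$ has $p'\ge p/2$ and $1-p'\ge(1-p)/2$.

*Rounding without changing the budget.* In each cell $\mathcal C$, independently, we replace Lebesgue measure by a random measure $\xi_{\mathcal C}$ with the same mass and at most two atoms. We use the two-point decomposition familiar from Skorokhod embedding (Kallenberg, 2002, Chapter 14).

Let $\phi(u)$ be $\mathbb P(p>u)$ minus its average over $\mathcal C$. If $\phi=0$ almost everywhere on $\mathcal C$, put all the mass at a uniform point. Otherwise draw $(U,V)\in\mathcal C^2$ with density proportional to
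$$\{\phi(u)-\phi(v)\}\,1\{\phi(u)>0\ge\phi(v)\},$$
and divide the mass between $U$ and $V$ in the ratio $-\phi(V):\phi(U)$. Then $\int\phi\,d\xi_{\mathcal C}=0$ almost surely. The positive and negative parts of $\phi$ have equal integrals, so the mean of $\xi_{\mathcal C}$ has constant density. It is therefore Lebesgue measure on $\mathcal C$.

Define
$$p'=\sum_{\mathcal C}\int1\{p>u\}\,\xi_{\mathcal C}(du).$$
This is a feasible design with at most two jumps per cell. By (1), $p'-p=\sum_{\mathcal C}\zeta_{\mathcal C}$, where
$$\zeta_{\mathcal C}=\int_{\mathcal C}1\{p>u\}\,\{\xi_{\mathcal C}(du)-du\}.$$
These random functions of $x$ are independent with mean zero. Each vanishes unless $p\in\mathcal C$. In that case $p'$ lies in the closure of $\mathcal C$ and $|\zeta_{\mathcal C}|\le\rho$.

*The loss.* Let $z_+=M(p)^{-1/2}\tilde x$ and $z_-=M(1-p)^{-1/2}\tilde x$, so that $\|z_\pm\|^2=\ell_\pm$. With $\mathbb E$ still denoting expectation over $x$, set
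$$H_{\mathcal C}=\operatorname{diag}\bigl(\mathbb E[\zeta_{\mathcal C}z_+z_+^\top],\ -\mathbb E[\zeta_{\mathcal C}z_-z_-^\top]\bigr),\qquad H=\sum_{\mathcal C}H_{\mathcal C}.$$
The inequalities $p'\ge p/2$ and $1-p'\ge(1-p)/2$ give $H\succeq-I/2$. Hence
$$\Phi(p')-\Phi(p)=\log\det(I+H)\ge\operatorname{tr}H-\|H\|_F^2.$$
The trace has mean zero under the rounding. We bound the other term in two ways.

If $v$ is a unit eigenvector of the first block of $H$, then $\mathbb E[p(v^\top z_+)^2]=1$. By Cauchy–Schwarz, its squared eigenvalue is at most $\mathbb E[(p'-p)^2(v^\top z_+)^2/p]$. Sum over an eigenbasis and treat the second block in the same way. Then (11) and (13) give
$$\|H\|_F^2\le9D\tau^2.$$

On the other hand, the triangle inequality and (13) give $\|H_{\mathcal C}\|_F\le\tau\mathbb E[w1\{p\in\mathcal C\}]$. By independence, (11) and (12),
$$\mathbb E_\xi\|H\|_F^2=\sum_{\mathcal C}\mathbb E_\xi\|H_{\mathcal C}\|_F^2\le81D^2\tau^2/J.$$
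Some realization of $p'$ therefore has $O\{s/\tau+\log(1/\delta)+J\}$ levels and
$$\operatorname{loss}(p')\le2\delta+\tfrac92\tau^2\min\{1,9D/J\}.$$

*Choice of parameters.* Take $\delta=\varepsilon/4$. With $\tau=\sqrt\varepsilon/3$ and $J=1$, the loss is at most $\varepsilon$ and there are $O(s/\sqrt\varepsilon)$ levels.

Next put $T_1=(s^2d/\varepsilon)^{1/3}$. The assumption $s\le d/\varepsilon$ gives $T_1\ge s$, so we may take $\tau=s/T_1$ and $J=\lceil162T_1\rceil$. Since $D\le2d$, the loss is again at most $\varepsilon$. There are $O(T_1)$ levels because $\log(4/\varepsilon)=O(T_1)$.

Finally, Theorem 1(a) gives zero loss with $O(d^2)$ levels. The best of these three designs proves the upper bound. ∎

### Proof of Theorem 5

Under the stated limits, $k/q\to0$, $s_0/k\to h$ and $s_0/q\to0$. Inequality (7) gives $\liminf L\ge\kappa(h)/2$, using only densities with $r$ the first covariate.

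For the upper bound, write $s=\log(1/\mu)$ and fix $t>0$ and $0<\delta\le1/2$. We show that for every $d$ and every $\mu\le1/2$,
$$L(d,\mu,k)\le\tfrac12\kappa(t)+3\delta\qquad\text{whenever}\qquad k\ge\frac st+\frac{2e^t}{\delta^2}+3. \tag{14}$$
For $t>h$, the condition on $k$ eventually holds. Letting $t\downarrow h$ and $\delta\downarrow0$ then proves the theorem.

*The design.* Take $p$ and $\ell_+$ from (10). Put
$$b=\delta e^{-t}/2,\qquad p_1=\min(p,b),\qquad p_2=p-p_1.$$
Draw $U$ uniformly from $[0,1]$, and let $Q$ round a positive number down to the grid $\{e^{t(j+U)}:j\in\mathbb Z\}$. Set
$$p_1'=\alpha Q(p_1),\qquad\alpha=\mathbb E[p_1]/\mathbb E[Q(p_1)]\in[1,e^t].$$
Let $p_2'$ be $p_2$ rounded up to a multiple of $\delta b$. Since $p_2>0$ implies $p_1=b$, we have $p_2\le p_2'\le p_2+\delta p_1$. Hence $\mu\le\mathbb E[p_1'+p_2']\le(1+\delta)\mu$. Define
$$p'=\frac{\mu\,(p_1'+p_2')}{\mathbb E[p_1'+p_2']}.$$
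Then $0<p'\le p+e^tb=p+\delta/2$, which implies
$$1-p'\ge(1-\delta)(1-p^*). \tag{15}$$
Both $p_1'$ and $p_2'$ are nondecreasing functions of $p$, so $p'$ is a feasible design.

The values of $\log p_1$ lie in an interval of length at most $s$, so $p_1'$ has at most $s/t+1$ jumps. Also $p_2'$ has at most $1/(\delta b)+1$ jumps. Thus $p'$ has at most $s/t+2e^t/\delta^2+3$ levels.

*The loss.* For each $x$, the variable $\log\{Q(p_1)/p_1\}$ is uniform on $(-t,0]$. Therefore $\mathbb E_U[1/\alpha]=(1-e^{-t})/t$, and Jensen's inequality gives
$$\mathbb E_U\log\frac{p_1'}{p_1}\ge-\frac t2-\log\frac{1-e^{-t}}t=-\kappa(t).$$
By concavity of the logarithm,
$$\log\frac{p'}p\ge-\delta+\log\frac{p_1'+p_2}{p_1+p_2}\ge-\delta+\frac{p_1}p\log\frac{p_1'}{p_1}.$$
Thus $\mathbb E_U\log(p'/p)\ge-\delta-\kappa(t)$ at every $x$.

Let $z=M(p)^{-1/2}\tilde x$, and let $v_1,\dots,v_D$ be an orthonormal eigenbasis of $\mathbb E[p'zz^\top]$. Each $p\,(v_i^\top z)^2\,dP$ is a probability measure. Apply Jensen's inequality to the logarithm of each eigenvalue and sum, obtaining
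$$\log\det M(p')-\log\det M(p)\ge\mathbb E\bigl[p\,\ell_+\log(p'/p)\bigr].$$
Since $\mathbb E[p\ell_+]=D$, some value of $U$ makes this at least $-D\{\delta+\kappa(t)\}$. Combining it with $M(p)\succeq(1-\delta)M(p^*)$ and (15) yields
$$\operatorname{loss}(p')\le\frac{\kappa(t)+\delta}2-\log(1-\delta)\le\frac{\kappa(t)}2+3\delta.$$
This proves (14). ∎
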